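\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,hyperref}
\usepackage[sort,compress]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde{\mathcal{O}}}

\title{Distribution-Free Online Control of Unknown Systems:\\ $\sqrt{T}$ Regret against Nonlinear Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online control of a stable linear system when the system matrices and the law of the i.i.d.\ disturbances are both unknown, the inputs are constrained, and the convex costs are chosen by an oblivious adversary. The established $\sqrt{T}$ guarantees for unknown systems with such costs compare with linear controllers, which can lose a constant to the optimal controller in every round. We give a controller whose regret is $\Ot(\sqrt{T})$, with high probability and with polynomial dependence on the dimension, against the best causal controller designed with knowledge of the system, the noise law and the average cost. The noise law only has to be bounded. It may be discrete or singular, and it need not excite the system. The comparator need not be continuous or have finite memory. The rate is optimal up to logarithmic factors, and the result extends to output feedback for systems in innovations form. The main tool is a new exploration argument, based on a hierarchy of controllers that simulate one another. The controller is not computationally efficient.
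\end{abstract}

\section{Introduction}

A controller that runs for a long time usually faces three unknowns at once: the plant, the statistics of the disturbances, and the costs it will be asked to minimize. Online control measures the price of this ignorance by the regret, the amount by which the cost paid in $T$ rounds exceeds that of a comparator chosen in hindsight. A regret bound is therefore only as strong as its comparator.

Regret bounds for unknown plants were first developed for the linear quadratic regulator. Abbasi-Yadkori and Szepesv\'ari \cite{AS} obtained $\Ot(\sqrt{T})$ regret, efficient algorithms followed \cite{CKM,MTR}, and the rate cannot be improved \cite{SF}. In that problem the optimal controller is linear, so a linear comparator gives nothing away.

Later work allowed general convex costs that change adversarially, and kept the linear comparator. For a known plant the regret is $\Ot(\sqrt{T})$ for convex costs \cite{ABHKS} and polylogarithmic for strongly convex costs \cite{AHS,SSH,Sim}. Muthirayan, Yuan and Khargonekar \cite{MYK} obtained the rates in between, by taking gradient steps on the expected cost under a known i.i.d.\ noise law. For an unknown plant and adversarial disturbances, regret $\Ot(T^{2/3})$ is achievable for convex costs \cite{HKS,SSH} and $\Ot(\sqrt{T})$ for strongly convex costs \cite{Sim}. With stochastic disturbances, $\Ot(\sqrt{T})$ was obtained for a fixed convex cost by Plevrakis and Hazan \cite{PH} and for adversarial convex costs by Cassel, Cohen and Koren \cite{CCK}.

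For general convex costs, however, the optimal controller is nonlinear. Let $x_{t+1}=w_t$ be uniform on $\{-1,0,1\}$, and take the convex cost
\[
l(x,u)=\tfrac14\max\{u,\,2|x|-u\}=\tfrac14|x|+\tfrac14\bigl|u-|x|\bigr|.
\]
The optimal input is $u_t=|x_t|$. An input that is affine in $x_t$, with coefficients determined by the past, loses at least $1/12$ per round in expectation. A controller can thus have no regret in the usual sense and still be far from optimal.

We take the stochastic setting of \cite{MYK} as our starting point and ask: {\it can a controller that knows neither the plant nor the noise law have $\sqrt{T}$ regret against the best nonlinear controller, with no regularity condition on the noise or on that controller?}

\subsection{Our Contribution}

We show that it can (Theorem \ref{thm:main}). For every stable plant, every bounded noise law and every sequence of convex Lipschitz costs, the regret is $\Ot(d^6\sqrt{T})$ with high probability, where $d$ is the dimension. The exponent of $T$ does not depend on $d$, although the noise law and the comparator both range over nonparametric classes. Because singular noise is allowed, the theorem applies to a stack of past outputs and inputs. This gives the same rate for output feedback in innovations form (Corollary \ref{cor:output}).

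The difficulty is that the disturbances are seen only through the residuals of an estimated model. These residuals have errors of order $T^{-1/2}$, and the errors depend on the learner's own inputs. A discontinuous policy can turn such an error into a constant change of input. Without a density, the law of the residuals can also be singular with respect to the true law. So neither a perturbation argument nor a change of measure is available. The proof has three parts.
\begin{enumerate}
\item For a known plant, we carry the expected-gradient step of \cite{MYK} over to the space of all measurable disturbance responses. These responses need memory of order $\sqrt{T}$. A restart rule nevertheless gives the realized cost the same exponential moment as a sum of independent terms (Theorem \ref{thm:known}).
\item We average over all plausible ways of computing the residuals. One of them is correct, so no robustness is required of the policy (Lemma \ref{lem:avg}).
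\item Averaging can cancel the very inputs that would identify the plant. We overcome this with a hierarchy in which each controller competes with simulations of all lower ones. At most levels, all controllers that have not yet excited the plant have nearly equal costs. This forces exploration (Theorem \ref{thm:trial}).
\end{enumerate}
The third part is the main new idea. It uses the known-plant controller only as a black box.

\subsection{Other Related Work}

{\it General comparators}: For a known plant and adversarial disturbances, Xu \cite{Xu} obtains $\mathcal{O}(\sqrt{T\log N})$ regret against $N$ arbitrary policies, with a relative entropy in place of $\log N$ for infinite classes. Lemma \ref{lem:avg} is a version of the trajectory averaging in that paper. Our bound has no term for the complexity of the comparator class. Even-Dar, Kakade and Mansour \cite{EKM} compete with all stationary policies of a known, finite, uniformly mixing Markov decision process. Kakade et al.\ \cite{KKLOS} compete with general policies for unknown dynamics, in episodes, with Gaussian noise and costs revealed in advance.

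{\it Techniques}: Stochastic gradient methods on spaces of policies appear in stochastic programming \cite{BRS,ZJ}, for a known model and a fixed objective. The use of slowly moving iterates to handle memory follows \cite{AHM}. Our restart rule has the form of the shrinking dartboard \cite{GVW}, but it is applied to the disturbance history and serves to prove concentration. We also use the determinant doubling of \cite{AS} and isolation by random subsampling in the manner of \cite{VV}.

{\it Notation}: We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $W_1$ for the Wasserstein distance. Intervals $[s,t]$ of time consist of integers, and $w_{s:t}=(w_s,\dots,w_t)$. The letter $c$ denotes a quantity bounded by a fixed polynomial in the stability constant $\kappa$ defined below, and may change from line to line. The symbol $\Ot$ hides $c$ and logarithmic factors.

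\section{Problem Preliminaries}

The plant is
\begin{equation}
x_{t+1}=A_\star x_t+B_\star u_t+w_t=\theta_\star z_t+w_t,
\label{eq:sys}
\end{equation}
where $\theta_\star=[A_\star\ B_\star]$ and $z_t=(x_t,u_t)\in\mathbb{R}^d$. The initial state satisfies $\norm{x_1}\le1$ and is independent of the disturbances. In round $t$ the online controller $\mathcal{C}$ measures $x_t$, chooses $u_t$ in a set $U$, pays $l_t(z_t)$, and then sees the function $l_t$. It knows $U$, $\kappa$ and the horizon $T\ge2$. It knows neither $\theta_\star$ nor the law $P$ of $w_t$.

Let $J_T(\pi)=\sum_{t=1}^T l_t(z^\pi_t)$ be the cost of a controller $\pi$, and let $\bar l=\frac1T\sum_{t=1}^Tl_t$. We define
\begin{equation}
J_T^\star=\inf_\pi\ \E\sum_{t=1}^T\bar l(z_t^\pi),\qquad R_T(\mathcal{C})=J_T(\mathcal{C})-J_T^\star .
\label{eq:regret}
\end{equation}
The infimum is over {\it all} causal controllers with inputs in $U$. They may be nonlinear, time-varying and randomized, and may depend on $\theta_\star$, $P$ and the whole cost sequence. When the cost is fixed, $J_T^\star$ is the exact optimum given by dynamic programming.

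For changing costs, Eq.~\eqref{eq:regret} controls the usual regret against every controller that settles to a steady state. Define the transient $\tau(\pi)=\inf_\mu\sum_{t=1}^TW_1(\mathrm{law}(z_t^\pi),\mu)$. For $1$-Lipschitz costs, both $\E J_T(\pi)$ and $\E\sum_t\bar l(z_t^\pi)$ are within $\sum_tW_1(\mathrm{law}(z_t^\pi),\mu)$ of $T\int\bar l\,d\mu$. Hence
\begin{equation}
J_T(\mathcal{C})-\E J_T(\pi)\le R_T(\mathcal{C})+2\tau(\pi)\quad\text{for every causal }\pi.
\label{eq:policy}
\end{equation}
A stabilizing linear dynamic controller with inputs in $U$ has $\tau(\pi)=\mathcal{O}(1)$. Some such term is unavoidable, since no learner can match a time-varying controller that is tuned to each cost in advance.

\subsection{Assumptions}

\begin{assumption}\label{ass:plant}
The set $U$ is a nonempty compact convex subset of the unit ball. The plant $\theta_\star$ is {\it $\kappa$-stable}, which for $\theta=[A\ B]$ means $\sum_{i\ge0}\norm{A^i}\le\kappa$ and $\norm{B}\le\kappa$.
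\end{assumption}

Every plant whose matrix $A$ has spectral radius below one is $\kappa$-stable for some $\kappa\ge1$. Controllability is not needed.

\begin{assumption}\label{ass:noise}
The disturbances are i.i.d., with $\norm{w_t}\le1$ and $\E w_t=0$.
\end{assumption}

The zero mean costs no generality. After rescaling, an unknown mean becomes a column of $B_\star$ that multiplies an input coordinate held constant by $U$.

\begin{assumption}\label{ass:cost}
The costs are fixed before play. They are convex and $1$-Lipschitz, and $l_t(0)=0$.
\end{assumption}

Trajectories are bounded, so locally Lipschitz costs such as quadratics are covered by rescaling and convex Lipschitz extension. We write $\nabla l_t$ for the subgradient of least norm.

The following parameters are used throughout:
\[
R=4\kappa^2,\qquad h=\lceil2\kappa^2\rceil\lceil\log_2T\rceil,\qquad \eps=\frac1{4\kappa^3dT},\qquad \iota=\lceil20d^2\log(1/\eps)\rceil .
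\]
For a $\kappa$-stable plant with initial state and disturbances in the unit ball, $\norm{z_t}\le\kappa(\kappa+1)+1\le R-1$. Since $(i+1)\norm{A^i}\le\sum_{j\le i}\norm{A^j}\norm{A^{i-j}}$, we also have
\begin{equation}
\sum_{i\ge0}(i+1)\norm{A^i}\le\kappa^2,\qquad\norm{A^h}\le\frac1T,\qquad\sum_{i\ge h}\norm{A^i}\le\frac\kappa T .
\label{eq:stab}
\end{equation}

\section{Online Control Algorithm}

We first review the averaging of controllers. We then treat a known plant, develop the exploration procedure, and combine the parts. For a model $\theta$, the {\it residuals} of an observed trajectory are
\[
w_t(\theta)=x_{t+1}-\theta z_t .
\]
For the true model they equal the disturbances, whatever inputs are applied.

\subsection{Averaging of Controllers}

Fix a $\kappa$-stable {\it nominal model} $\theta$, a starting time $s$, and a finite set $\mathcal{E}$ of experts. In round $t\ge s$ each expert $e$ proposes an input $u_t^e\in U$. It is assigned the virtual trajectory $z_t^e=(x_t^e,u_t^e)$ defined by $x_s^e=x_s$ and $x^e_{t+1}=\theta z_t^e+w_t(\theta)$. The {\it averaging rule} plays
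\[
u_t=\sum_ep_t(e)u_t^e,\qquad p_t(e)\propto\exp\Bigl(-\lambda\sum_{r=s}^{t-1}l_r(z_r^e)\Bigr),\qquad\lambda=\sqrt{\iota/T}.
\]

\begin{lemma}\label{lem:avg}
Let $\log|\mathcal{E}|\le3\iota$. For all sequences of observed states and proposals, all $e\in\mathcal{E}$ and all $t\in[s,T]$,
\[
\sum_{r=s}^tl_r(z_r)\le\sum_{r=s}^tl_r(z_r^e)+c\sqrt{\iota T}.
\]
\end{lemma}

The proof is in Appendix A. The bound is deterministic, so the proposals may react to the learner's inputs.

\subsection{Nonlinear Disturbance Response Control of a Known Plant}

\begin{definition}
Let $\theta$ be $\kappa$-stable, let $P$ be a law on the unit ball, and let $I\subseteq[1,T]$ be an interval with average cost $l_I=\frac1{|I|}\sum_{t\in I}l_t$. Set $V_0=0$ and
\[
V_k(x)=\min_{u\in U}\Bigl\{l_I(x,u)+\int V_{k-1}(Ax+Bu+w)\,P(dw)\Bigr\}.
\]
The {\it value} of $I$ is $\Phi_I(\theta,P)=\frac{|I|}{T}V_T(0)$.
\end{definition}

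Values are stable under perturbation, even when the policies that attain them are not.

\begin{lemma}\label{lem:value}
The functions $V_k$ are $\kappa$-Lipschitz. For $\kappa$-stable $\theta,\theta'$ and laws $P,P'$ on the unit ball:
\begin{enumerate}
\item[(a)] $|\Phi_I|\le R|I|$, and $\Phi$ is superadditive, that is, $\Phi_{[r,t]}\ge\Phi_{[r,s-1]}+\Phi_{[s,t]}$ for $r<s\le t$;
\item[(b)] $|\Phi_I(\theta,P)-\Phi_I(\theta,P')|\le|I|\max_{k<T}\sup_{\norm a\le R}\bigl|\int V_k(a+w)(P-P')(dw)\bigr|\le\kappa|I|\,W_1(P,P')$;
\item[(c)] $|\Phi_I(\theta,P)-\Phi_I(\theta',P)|\le\kappa R|I|\norm{\theta-\theta'}$;
\item[(d)] $V_m(0)/m\le V_T(0)/T+\kappa R/m+2Rm/T$ for every $m\ge1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. In (b) the functions $V_k$ are those of $(\theta,P,I)$.

We now define a base controller $\mathcal{B}(\theta,s)$. It knows $\theta=[A\ B]$, is fed the past disturbances, and does not know $P$. It uses the first $n\ge13h\iota$ disturbances as stored data, starts at a time $s>n$, and runs at most until time $\min\{n+N,T\}$. Here
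\[
N=\lfloor n/(13h)\rfloor,\qquad\eta=\sqrt{\iota/N}\le1,\qquad m=\lceil1/\eta\rceil .
\]
A {\it response} is any Borel map $M$ from $m$-tuples of disturbances to $U$. A {\it word} is a tuple $\omega=\omega_{1:m+h}$ of disturbances, listed with the most recent first. Define the truncated state--input pair and its expected cost by
\begin{equation}
\tilde z(M,\omega)=\Bigl(\sum_{i=1}^hA^{i-1}\omega_i,\ 0\Bigr)+\sum_{i=0}^hG_iM(\omega_{i+1:i+m}),\qquad f_t(M)=\E_{\omega\sim P^{m+h}}\,l_t(\tilde z(M,\omega)),
\label{eq:ztilde}
\end{equation}
where $G_0u=(0,u)$ and $G_iu=(A^{i-1}Bu,0)$ for $i\ge1$. Restricted to linear $M$, the function $f_t$ is the analogue of the expected memoryless cost in \cite{MYK}. It remains convex on the set of all responses.

The controller cuts $w_{1:hN}$ into $N$ training blocks of length $h$, and cuts the next $12hN$ disturbances into spare words. It starts from a constant response $M_s$ and the first spare word $\omega^s$. In round $t\ge s$ it does the following.
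\begin{enumerate}
\item It plays $u_t=M_t(\omega^t_{1:m})$.
\item It takes the next training block $\xi$ and sets, for every $m$-tuple $v$,
\begin{equation}
M_{t+1}(v)=\mathrm{Proj}_U\bigl(M_t(v)-\eta g_t(v)\bigr),\qquad g_t(v)=\sum_{i=0}^hG_i^\top\nabla l_t\bigl(\tilde z(M_t,(\xi_{1:i},v,\xi_{i+1:h}))\bigr).
\label{eq:update}
\end{equation}
\item Let $\varphi_t(\omega)=(l_t(\tilde z(M_t,\omega))+R)/(2R)\in[0,1]$. With probability $\exp(-\eta\varphi_t(\omega^t))$ it shifts the word, setting $\omega^{t+1}=(w_t,\omega^t_{1:m+h-1})$. Otherwise it {\it restarts}, and $\omega^{t+1}$ is the next spare word. If no spare word is left, it shifts.
\end{enumerate}

\begin{theorem}\label{thm:known}
Let $\theta$ be $\kappa$-stable, let the disturbances be i.i.d.\ with any law $P$ on the unit ball, and let $n<s\le t\le\min\{n+N,T\}$. Apply the inputs of $\mathcal{B}(\theta,s)$ to the plant $\theta$ from $x_s=0$. With probability at least $1-3e^{-\iota}$,
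\[
\sum_{r=s}^tl_r(z_r)\le\Phi_{[s,t]}(\theta,P)+ch\sqrt{\iota N}.
\]
\end{theorem}

The proof is in Appendix B.

\subsection{Exploration by Self-Simulation}

The controller for an unknown plant runs in {\it trials}. A trial starts at a time $t_0$ and has a deadline $t_1\le T$. It receives the earlier trajectory, a finite set $\Theta$ of plausible models with a distinguished element $\hat\theta$, a matrix $\Sigma\succeq I$, and a tolerance $\gamma$. It also receives base controllers $\mathcal{B}(\theta,s)$ and benchmarks $\Psi_I(\theta)$, for $\theta\in\Theta$, $s\in[t_0,t_1]$ and intervals $I\subseteq[t_0,t_1]$.

In this subsection the disturbances and costs are arbitrary fixed sequences. The base controllers are arbitrary deterministic causal maps from disturbances and costs to inputs in $U$. We require three conditions.
\begin{enumerate}
\item[(T1)] The set $\Theta$ contains the true plant, consists of $\kappa$-stable models, and has at most $e^\iota$ elements. For all $\theta,\theta'\in\Theta$ we have $\norm{(\theta-\theta')\Sigma^{1/2}}\le10\kappa\sqrt\iota$. Every input sequence in $U$ keeps $\norm{z_t}\le R$.
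\item[(T2)] For each $\theta$, the benchmark $\Psi_I(\theta)$ is superadditive in $I$. It does not depend on the inputs applied in the trial, and is known once the costs in $I$ are revealed.
\item[(T3)] For all $\theta\in\Theta$ and $t_0\le s\le t\le t_1$, the controller $\mathcal{B}(\theta,s)$, run on the plant $\theta$ from $x_s=0$ with the true disturbances, pays at most $\Psi_{[s,t]}(\theta)+\gamma$ during $[s,t]$.
\end{enumerate}
A run is {\it quiet at $t$} if $\sum_{r=t_0}^tz_r^\top\Sigma^{-1}z_r\le1$. A run that stops being quiet has gathered new information about the plant.

\subsubsection{The Hierarchy}

We define deterministic controllers by induction on a level $k\le K=\lceil8RT^2\rceil$. Level $0$ has one controller, which plays a constant input.

For $k\ge1$, let $\mathcal{E}_k$ contain one expert $(f',\theta)$ for each controller $f'$ of level below $k$ and each $\theta\in\Theta$. This expert simulates $f'$ on the plant $\theta$, from the state $x_{t_0}$, with the residuals $w_t(\theta)$ as disturbances. It proposes the input that $f'$ uses in the simulation.

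Level $k$ has one controller $(k,s,\theta')$ for each time $s\in[t_0,t_1+1]$ and each {\it target} $\theta'\in\Theta$.
\begin{itemize}
\item Before time $s$, it runs the averaging rule with nominal model $\hat\theta$ and experts $\mathcal{E}_k$.
\item At time $s$, it starts the averaging rule afresh with nominal model $\theta'$. It keeps the experts $\mathcal{E}_k$, whose simulations continue. For each $\theta\in\Theta$ it adds the expert $\mathcal{B}(\theta',s)$ fed with the residuals $w_1(\theta),w_2(\theta),\dots$.
\end{itemize}
Each controller, real or simulated, computes residuals from the common earlier trajectory and from the states that it observes itself. The behavior before time $s$ does not depend on $(s,\theta')$, so this pair can be chosen online.

\subsubsection{One Trial}

Put $D=4\iota$ and $\Gamma=6\gamma$. Algorithm \ref{alg:trial} picks a random level and adopts at most one target.

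\begin{algorithm}[H]
\caption{One trial}\label{alg:trial}
\begin{enumerate}
\item Draw $k\in[1,K]$ and $i,j\in[1,D]$ uniformly and independently. Form $\mathcal{D}\subseteq\Theta$ by including each model independently with probability $2^{-j}$.
\item Run the controller $(k,t_1+1,\hat\theta)$. After each round $t$ of the trial, compute the {\it advantage} of every $\theta\in\Theta$,
\[
a_t(\theta)=\sum_{r=t_0}^tl_r(z_r)-\Psi_{[t_0,t]}(\theta).
\]
\item The first time that some $\theta'\in\mathcal{D}$ has $a_t(\theta')\ge(2i-1)\Gamma$, continue as the controller $(k,t+1,\theta')$.
\item Stop with {\it success} after round $t$ if $t=t_1$ or the run is not quiet at $t$. Otherwise, stop with {\it failure} if $\max_{\theta\in\Theta}a_t(\theta)>(2D+1)\Gamma$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:trial}
There is $c_0$, polynomial in $\kappa$, such that the following hold under (T1)--(T3) whenever $\gamma\ge c_0\sqrt{\iota T}$.
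\begin{enumerate}
\item[(i)] If the trial occupies the interval $I$, its cost is at most $\Psi_I(\theta)+56\iota\gamma$ for every $\theta\in\Theta$.
\item[(ii)] The trial succeeds with probability at least $1/(256\iota)$ over the draws in Step 1.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. Its outline is as follows. While a run is quiet, the advantage of its target cannot grow by more than $2\gamma$. So it is enough to adopt a model whose advantage is about to grow. But the advantages depend on the learner's cost, and this could depend on the target it adopts.

The hierarchy removes that dependence. The least cost of a quiet run, taken over the first $k$ levels, is monotone in $k$. After rounding, it is unchanged at most levels. At such a level no quiet run does better than the lower levels, and averaging ensures that none does much worse. The advantages are then fixed in advance up to an error $\gamma$, and a random guess finds one that grows.

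\subsection{The Complete Controller}

Let $\Theta_0$ be a maximal $\eps^9$-separated set of $\kappa$-stable models, in the operator norm. A volume bound gives $|\Theta_0|\le(1+4\kappa\eps^{-9})^{d^2}\le\eps^{-11d^2}$.

Exact simulation requires the plant to lie in $\Theta_0$. Two very small randomizations make up for the fact that it does not. First, the controller adds to each measured state an independent vector $\nu_t$, uniform on the centered cube of side $\eps^5$. It treats the result as the state in all its computations. Second, it draws one uniformly random translate of the cubic lattice of spacing $\eps^2$. Let $Q$ round a vector to this lattice and then project it onto the unit ball. Every base controller applies $Q$ to each disturbance it is fed. The uniform random numbers that decide its restarts are drawn in advance, so it is a deterministic causal map.

\begin{algorithm}[H]
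\caption{Distribution-free online control}\label{alg:main}
Play a constant input for the first $13h\iota$ rounds. Then repeat the following steps, where $n$ is the number of rounds played so far.
\begin{enumerate}
\item Let $\hat\theta$ minimize $\sum_{r\le n}\norm{w_r(\theta)}^2$ over $\Theta_0$. Set
\[
\Sigma=I+\sum_{r\le n}z_rz_r^\top,\qquad\Theta=\bigl\{\theta\in\Theta_0:\norm{(\theta-\hat\theta)\Sigma^{1/2}}_F\le5\kappa\sqrt\iota\bigr\}.
\]
\item Let $\hat P$ be the empirical law of the residuals $w_{1:n}(\hat\theta)$, projected onto the unit ball. Set $\Psi_I(\theta)=\Phi_I(\theta,\hat P)$.
\item Run Algorithm \ref{alg:trial} with $t_0=n+1$, $t_1=\min\{n+N,T\}$, the base controllers for this $n$, and $\gamma=c_1h\sqrt{\iota T}$. Here $c_1$ is a sufficiently large fixed polynomial in $\kappa$.
\end{enumerate}
\end{algorithm}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
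Under Assumptions \ref{ass:plant}--\ref{ass:cost}, Algorithm \ref{alg:main} satisfies
\[
R_T(\mathcal{C})\le c\,d^6\sqrt{T}\log^6(dT)
\]
with probability at least $1-T^{-2}$, and also in expectation. This remains true if each state measurement has an error of norm at most $\eps^8$ that depends arbitrarily on the past.
\end{theorem}

The proof is in Appendix D. A successful trial either doubles $\det\Sigma$ or reaches its deadline, so there are $\Ot(d)$ successes. Theorem \ref{thm:trial} then bounds both the number of trials and the regret of each. By Eq.~\eqref{eq:policy}, the same rate holds against every controller whose state--input law converges in $W_1$ at rate $t^{-1/2}$ or faster.

Next consider output feedback for a system in innovations form,
\begin{equation}
x_{t+1}=Ax_t+Bu_t+Le_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0 .
\label{eq:innov}
\end{equation}
The controller sees only $y_{1:t}$ before choosing $u_t$, and pays $l_t(y_t,u_t)$. The benchmark is Eq.~\eqref{eq:regret} with $z_t=(y_t,u_t)\in\mathbb{R}^{d_y+d_u}$, the infimum being over all causal output feedback controllers.

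\begin{corollary}\label{cor:output}
Suppose that $\norm B,\norm C,\norm L\le\kappa$ and that $\norm{A^i},\norm{(A-LC)^i}\le\kappa\rho^i$ for all $i\ge0$, where $\kappa$ and $\rho<1$ are known. Let $U$, the $e_t$ and the costs be as in Assumptions \ref{ass:plant}--\ref{ass:cost}. There is a controller that knows neither the matrices, nor the state dimension, nor the law of $e_t$, and satisfies
\[
R_T(\mathcal{C})\le\mathrm{poly}\Bigl(\kappa,\frac1{1-\rho},d_y+d_u,\log T\Bigr)\sqrt{T}
\]
with probability at least $1-T^{-2}$.
\end{corollary}

The proof is in Appendix E. Two examples mark the limits of these results.

{\it The rate is optimal.} Take $U=[-1,1]$ and $l_t=\sigma_tu$ with independent random signs $\sigma_t$. Every learner has expected cost zero, while $J_T^\star=-|\sum_t\sigma_t|$. By Khintchine's inequality, some sign sequence forces expected regret at least $\sqrt{T/2}$.

{\it General output feedback is not learnable in this sense.} Consider the known, nilpotent plant
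\[
x^{(1)}_{t+1}=\psi(v_t),\qquad x^{(2)}_{t+1}=v_t,\qquad x^{(3)}_{t+1}=x^{(1)}_t+u_t,\qquad y_t=(x_t^{(2)},x_t^{(3)}),
\]
with $x_1=0$, $U=[-1,1]$ and cost $|x^{(3)}_t|$. Let the $v_t$ be i.i.d.\ and uniform on $\{\pm j/(2T^2):1\le j\le T^2\}$. Let $\psi$ be a uniformly random odd function on this set with values $\pm1/2$. For each $\psi$ the disturbances satisfy Assumption \ref{ass:noise}, and a controller that knows $\psi$ pays zero. A learner has no information about $x_t^{(1)}$ when $|v_{t-1}|$ has not occurred before, which has probability at least $1-1/T$. Its expected cost is therefore at least $T/2-2$ for some $\psi$. So a structural condition such as Eq.~\eqref{eq:innov} is necessary.

\section{Conclusion}

We considered online control of an unknown stable linear system with adversarial convex costs and i.i.d.\ disturbances of unknown law. The rate $\sqrt{T}$, previously known against linear controllers, holds against the optimal nonlinear controller. It needs no density or excitation of the noise, no continuity of the comparator, and no curvature or smoothness of the costs. It also holds for output feedback in innovations form.

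The result is information-theoretic. The nested simulations make the controller far too slow to run, and we have not optimized the powers of $d$ and $\log T$. We leave open the optimal dependence on the dimension, the cases in which the rate can be attained efficiently, and whether convexity of the costs can be dropped.

\section*{Appendix A: Proofs of Lemmas \ref{lem:avg} and \ref{lem:value}}

We use the following consequence of $\kappa$-stability repeatedly. If $\delta_{r+1}=A\delta_r+b_r$ for $s\le r<t$, then
\begin{equation}
\sum_{r=s}^t\norm{\delta_r}\le\kappa\Bigl(\norm{\delta_s}+\sum_{r=s}^{t-1}\norm{b_r}\Bigr).
\label{eq:gain}
\end{equation}

{\it Lemma \ref{lem:avg}.} By the definition of the residuals, the observed states satisfy $x_{r+1}=\theta z_r+w_r(\theta)$. Hence
\[
x_r^e-x_r=\sum_{i=1}^{r-s}A^{i-1}B(u^e_{r-i}-u_{r-i}).
\]
It follows that $|l_r(z_r^e)-l_r(z_r)|\le2\kappa^2+2\le R$. In each round the losses of the experts thus lie in an interval of length $2R$. The standard bound for exponential weights \cite[Theorem 2.2]{CBL} gives
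\[
\sum_{r=s}^t\sum_{e'}p_r(e')l_r(z_r^{e'})\le\sum_{r=s}^tl_r(z_r^e)+\frac{\log|\mathcal{E}|}{\lambda}+\frac{\lambda TR^2}{2}.
\]
The derivative of an exponential tilt with respect to its rate has $\ell_1$ norm at most the range of the losses. So $\norm{p_{r+1}-p_r}_1\le2R\lambda$. By Eq.~\eqref{eq:stab},
\[
\Bigl\|\sum_ep_r(e)z_r^e-z_r\Bigr\|=\Bigl\|\sum_{i=1}^{r-s}A^{i-1}B\sum_e\bigl(p_r(e)-p_{r-i}(e)\bigr)u^e_{r-i}\Bigr\|\le2\kappa^3R\lambda .
\]
Convexity now gives $l_r(z_r)\le\sum_ep_r(e)l_r(z_r^e)+2\kappa^3R\lambda$. Summing over $r$ proves the lemma. $\blacksquare$

{\it Lemma \ref{lem:value}.} By dynamic programming, $V_k(x)$ is the least expected cost of $k$ steps from $x$, over inputs that are causal functions of the disturbances. Use the same such inputs from two initial states, or on two plants, and apply Eq.~\eqref{eq:gain}. This gives the Lipschitz property and (c).

For (a), $\Phi_I$ is the infimum of $\frac1T\E\sum_{k=1}^T\sum_{t\in I}l_t(z_k)$ over a set of controllers that does not depend on $I$. This expression is additive in $I$ and has absolute value at most $R|I|$.

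Let $\mathcal{X}$ be the set of states reachable from $0$ with inputs in $U$ and disturbances in the unit ball. It is forward invariant and lies in the ball of radius $R$. For (b), let $V'_k$ be the value functions under $P'$. Subtracting the two recursions gives
\[
\sup_{\mathcal{X}}|V_k-V_k'|\le\sup_{\mathcal{X}}|V_{k-1}-V'_{k-1}|+\sup_{\norm a\le R}\Bigl|\int V_{k-1}(a+w)(P-P')(dw)\Bigr|.
\]
Sum over $k\le T$ to get the first inequality. The second follows from the Lipschitz property.

For (d), we have $V_{m+k}(0)\ge V_m(0)+\inf_{\mathcal{X}}V_k\ge V_m(0)+V_k(0)-\kappa R$. Put $q=\lfloor T/m\rfloor$ and use $|V_k(0)|\le Rk$. Then
\[
V_T(0)\ge q\bigl(V_m(0)-\kappa R\bigr)-Rm\ge\frac Tm\bigl(V_m(0)-\kappa R\bigr)-2Rm.\qquad\blacksquare
\]

\section*{Appendix B: Proof of Theorem \ref{thm:known}}

Let $I=[s,t]$. Note that $|I|\le N\le T$, $m\le2\sqrt T$, and $\eta N=\iota/\eta=\sqrt{\iota N}\ge\iota$.

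{\it Step 1: a nearly optimal response.} Write an optimal controller for $V_m(0)$ as $u_k=\mu_k(w_{k-1},\dots,w_1)$, $1\le k\le m$. Define the response
\[
M^\star(v)=\frac1m\sum_{k=1}^m\mu_k(v_{1:k-1}).
\]
Let $z^\mu_k(\omega)$ be the state--input pair of this controller at time $k$ when $(w_{k-1},\dots,w_1)=\omega_{1:k-1}$. The input part of $\frac1m\sum_kz^\mu_k(\omega)$ is $M^\star(\omega_{1:m})$. Its state part is
\[
\sum_{i=1}^{m-1}A^{i-1}\,\frac1m\sum_{j=1}^{m-i}\bigl(B\mu_j(\omega_{i+1:i+j-1})+\omega_i\bigr).
\]
The state part of $\tilde z(M^\star,\omega)$ is the same expression with $i$ running to $h$ and $j$ running to $m$. By Eq.~\eqref{eq:stab}, the two differ by at most $(\kappa+1)(\kappa^2/m+\kappa/T)$. Jensen's inequality and Lemma \ref{lem:value}(d) give
\begin{equation}
\sum_{r\in I}f_r(M^\star)\le|I|\Bigl(\frac{V_m(0)}m+\frac cm\Bigr)\le\Phi_I(\theta,P)+c\sqrt{\iota N}.
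\label{eq:B1}
\end{equation}

{\it Step 2: learning the response.} We have $\norm{g_r(v)}\le1+\kappa^2$ for all $v$. For each fixed $v$, Eq.~\eqref{eq:update} is projected gradient descent on a set of diameter at most $2$. Therefore \cite{Zin}
\[
\sum_{r\in I}\langle g_r(v),M_r(v)-M^\star(v)\rangle\le\frac2\eta+\frac{\eta N(1+\kappa^2)^2}2 .
\]
Let $Y_r$ be the integral of the $r$th term over $v\sim P^m$. Then $|Y_r|\le c$ and $\sum_rY_r\le c\sqrt{\iota N}$.

Condition on the earlier training blocks, which determine $M_r$. For every $i$, the word $(\xi_{1:i},v,\xi_{i+1:h})$ has law $P^{m+h}$ and carries $v$ in positions $i+1,\dots,i+m$. By Eq.~\eqref{eq:ztilde}, the conditional mean of $Y_r$ is
\[
\E_\omega\bigl\langle\nabla l_r(\tilde z(M_r,\omega)),\ \tilde z(M_r,\omega)-\tilde z(M^\star,\omega)\bigr\rangle\ge f_r(M_r)-f_r(M^\star).
\]
The response $M^\star$ is deterministic. By Azuma's inequality, with probability at least $1-e^{-\iota}$,
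\begin{equation}
\sum_{r\in I}f_r(M_r)\le\sum_{r\in I}f_r(M^\star)+c\sqrt{\iota N}.
\label{eq:B2}
\end{equation}

{\it Step 3: the restarts.} For the analysis, give the controller an unlimited supply of independent spare words. Each round has conditional restart probability at most $\eta$. So the number $X$ of restarts satisfies $\E e^X\le e^{2\eta N}$, and $X<3\eta N$ with probability at least $1-e^{-\iota}$. Since $m+h\le3h/\eta$, the real supply has at least $\lfloor4\eta N\rfloor$ words. On this event it contains the $X+1$ words that are needed.

Condition on all training blocks, so that the functions $\varphi_r$ are fixed. Write $\langle\psi\rangle=\int\psi\,dP^{m+h}$ and $Z_r=\exp\bigl(\eta\sum_{q=s}^{r-1}\varphi_q(\omega^q)\bigr)$. We claim that, for every bounded Borel $\psi$,
\begin{equation}
\E[Z_r\psi(\omega^r)]=\langle\psi\rangle\prod_{q=s}^{r-1}\langle e^{\eta\varphi_q}\rangle .
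\label{eq:product}
\end{equation}
This holds for $r=s$. Suppose that it holds for $r$. Put $\psi^+(\omega)=\int\psi(w,\omega_{1:m+h-1})P(dw)$, so that $\langle\psi^+\rangle=\langle\psi\rangle$. Both $w_r$ and the next spare word are independent of $(Z_r,\omega^r)$. The probability of a shift cancels the new factor in $Z_{r+1}$, and therefore
\[
\E[Z_{r+1}\psi(\omega^{r+1})]=\E\Bigl[Z_r\Bigl(\psi^+(\omega^r)+\bigl(e^{\eta\varphi_r(\omega^r)}-1\bigr)\langle\psi\rangle\Bigr)\Bigr].
\]
The function of $\omega^r$ on the right has $P^{m+h}$-mean $\langle\psi\rangle\langle e^{\eta\varphi_r}\rangle$. This proves Eq.~\eqref{eq:product} for $r+1$.

Take $\psi=1$ and use Hoeffding's lemma, $\langle e^{\eta\varphi_q}\rangle\le e^{\eta\langle\varphi_q\rangle+\eta^2/8}$. By Markov's inequality, with probability at least $1-e^{-\iota}$,
\begin{equation}
\sum_{r\in I}l_r(\tilde z(M_r,\omega^r))\le\sum_{r\in I}f_r(M_r)+2R\Bigl(\frac{\eta N}8+\frac\iota\eta\Bigr).
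\label{eq:B3}
\end{equation}

{\it Step 4: the actual trajectory.} Suppose that $r\ge s+h$ and that none of the previous $h$ rounds had a restart. Then $\omega^r_i=w_{r-i}$ and $u_{r-i}=M_{r-i}(\omega^r_{i+1:i+m})$ for $1\le i\le h$. Also $\sup_v\norm{M_r(v)-M_{r-i}(v)}\le i\eta(1+\kappa^2)$. Unrolling the plant for $h$ steps and using Eq.~\eqref{eq:stab} gives
\[
\norm{z_r-\tilde z(M_r,\omega^r)}\le c\eta+R/T.
\]
There are at most $h(X+1)\le4h\eta N$ other rounds, and in these the distance is at most $2R$. The sum of the distances is thus at most $ch\sqrt{\iota N}$. Adding Eqs.~\eqref{eq:B1}, \eqref{eq:B2} and \eqref{eq:B3} proves the theorem. $\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:trial}}

Let $\theta_\star$ be the true plant and put $a_{t_0-1}=0$. Condition (T3) with $s=t$ gives $\Psi_{[t,t]}(\theta)\ge-1-\gamma$. By superadditivity, for $c_0\ge R+1$,
\begin{equation}
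a_t(\theta)-a_{t-1}(\theta)\le l_t(z_t)-\Psi_{[t,t]}(\theta)\le2\gamma .
\label{eq:step}
\end{equation}
Before the last round of the trial every advantage is at most $(2D+1)\Gamma$. After it, every advantage is at most $(2D+1)\Gamma+2\gamma\le56\iota\gamma$. This proves (i).

For (ii), let $z^f_t$ be the trajectory of a controller $f$ of the hierarchy on the true plant, with the true disturbances. Let $C_t(f)=\sum_{r=t_0}^tl_r(z_r^f)$. These quantities do not depend on the draws of Algorithm \ref{alg:trial}. Whatever the draws, the actual run agrees until it stops with $z^f$ for some $f$ of level $k$.

{\it Step 1: two comparisons.} Let $f=(k,s,\theta')$ be quiet at $t$. We claim that
\begin{align}
C_t(f)&\le C_t(f')+\gamma&&\text{if $f'$ has level below $k$ and is quiet at $t$},\label{eq:P1}\\
C_t(f)-C_{s-1}(f)&\le\Psi_{[s,t]}(\theta')+2\gamma&&\text{if }t\ge s.\label{eq:P2}
\end{align}
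By (T1) and the Cauchy--Schwarz inequality, every run that is quiet at $t$ satisfies
\begin{equation}
\sum_{r=t_0}^t\norm{(\theta_\star-\theta)z_r}\le10\kappa\sqrt{\iota T}\qquad\text{for all }\theta\in\Theta.
\label{eq:quiet}
\end{equation}

For Eq.~\eqref{eq:P1}, consider the expert $e=(f',\theta_\star)$ of $f$. Its residuals are the true disturbances. Its simulation is therefore exact, and it proposes the inputs $u_r^{f'}$. The interval $[t_0,t]$ consists of at most two segments, on each of which $f$ runs one instance of the averaging rule. On a segment with nominal model $\theta=[A\ B]$, the difference $\delta_r=x_r^e-x_r^{f'}$ starts with norm at most $2R$ and obeys
\[
\delta_{r+1}=A\delta_r+(\theta_\star-\theta)(z_r^f-z_r^{f'}).
\]
By Eqs.~\eqref{eq:gain} and \eqref{eq:quiet}, $\sum_r\norm{\delta_r}\le c\sqrt{\iota T}$. Lemma \ref{lem:avg} shows that $f$ pays at most $c\sqrt{\iota T}$ more than $f'$ on the segment. Adding the segments gives Eq.~\eqref{eq:P1} when $c_0$ is large enough.

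For Eq.~\eqref{eq:P2}, let $e$ be the expert $\mathcal{B}(\theta',s)$ fed with the residuals of $\theta_\star$, and write $\theta'=[A'\ B']$. Let $\delta_r$ be the difference between $x_r^e$ and the state of the run in (T3). Then $\norm{\delta_s}\le R$ and $\delta_{r+1}=A'\delta_r+(\theta_\star-\theta')z_r^f$. The same argument, together with (T3), gives Eq.~\eqref{eq:P2}.

{\it Step 2: equal costs at most levels.} Define
\[
S_t^k=\min\bigl\{\lceil C_t(f')\rceil:\ f'\text{ has level below }k\text{ and is quiet at }t\bigr\},
\]
with $\min\emptyset=+\infty$. For each $t$ this is nonincreasing in $k$. Since $|C_t|\le RT$, it decreases at most $2RT+2\le4RT$ times. Call $k\in[1,K]$ {\it flat} if $S_t^{k+1}=S_t^k$ for all $t\in[t_0,t_1]$. At most $4RT^2\le K/2$ levels are not flat.

Let $k$ be flat, and let $f$ have level $k$ and be quiet at $t$. Then $S_t^k=S_t^{k+1}\le C_t(f)+1$. In particular $S_t^k$ is finite, and Eq.~\eqref{eq:P1} gives $C_t(f)\le S_t^k+\gamma$. Put
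\[
\alpha_t(\theta)=S_t^k-\Psi_{[t_0,t]}(\theta),
\]
which does not depend on $(i,j,\mathcal{D})$. We have shown that
\begin{equation}
|a_t(\theta)-\alpha_t(\theta)|\le\gamma\quad\text{for all $\theta\in\Theta$, whenever the actual run is quiet at }t.
\label{eq:equal}
\end{equation}

{\it Step 3: isolating a growing advantage.} Fix a flat $k$. Let $t^\ast$ be the first time at which $\max_\theta\alpha_t(\theta)\ge2D\Gamma$. By Eq.~\eqref{eq:equal}, a trial that fails must reach $t^\ast$ and be quiet there. If there is no such time, the trial succeeds. Otherwise define
\[
\Lambda_q=\Bigl\{\theta\in\Theta:\max_{t_0\le t\le t^\ast}\alpha_t(\theta)\ge2q\Gamma\Bigr\},\qquad0\le q\le D.
\]
These sets decrease with $q$, and $\Lambda_D$ is nonempty. So $|\Lambda_i|<|\Lambda_{i-1}|/2$ for at most $\log_2|\Theta|\le D/2$ indices $i\in[1,D]$.

Fix one of the other indices $i$, and let $n_i=|\Lambda_{i-1}|$. With probability $1/D$ the draw $j$ equals $\lceil\log_2n_i\rceil+1$, which is at most $D$. Then $p=2^{-j}$ lies between $1/(4n_i)$ and $1/(2n_i)$. Let $E$ be the event that $\mathcal{D}\cap\Lambda_{i-1}$ is a single model $\theta'$ and that $\theta'\in\Lambda_i$. Its conditional probability is
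\[
|\Lambda_i|\,p(1-p)^{n_i-1}\ge\frac18\cdot\frac12 .
\]
Altogether, with probability at least $\frac12\cdot\frac12\cdot\frac1D\cdot\frac1{16}=\frac1{256\iota}$, the level is flat and either $t^\ast$ does not exist or $E$ holds.

{\it Step 4: no failure on $E$.} Suppose that $k$ is flat, that $E$ holds, and that the trial fails. Then Eq.~\eqref{eq:equal} holds up to time $t^\ast$. Since $\theta'\in\Lambda_i$, there is $t\le t^\ast$ with $a_t(\theta')\ge2i\Gamma-\gamma$. Any model whose advantage reaches $(2i-1)\Gamma$ by time $t^\ast$ belongs to $\Lambda_{i-1}$. Hence the adopted target is $\theta'$. It is adopted after the first round $s-1\le t$ in which its advantage reaches $(2i-1)\Gamma$. By Eq.~\eqref{eq:step}, $a_{s-1}(\theta')\le(2i-1)\Gamma+2\gamma$. Therefore
\[
a_t(\theta')-a_{s-1}(\theta')\ge\Gamma-3\gamma=3\gamma,
\]
and in particular $t\ge s$. But the actual run is that of $f=(k,s,\theta')$, and it is quiet at $t$. Superadditivity and Eq.~\eqref{eq:P2} give
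\[
a_t(\theta')-a_{s-1}(\theta')\le C_t(f)-C_{s-1}(f)-\Psi_{[s,t]}(\theta')\le2\gamma .
\]
This contradiction proves (ii). $\blacksquare$

\section*{Appendix D: Proof of Theorem \ref{thm:main}}

We always have $R_T(\mathcal{C})\le2RT$. So we may assume $T>13h\iota$, and the bound in expectation follows from the bound in probability.

{\it Step 1: moving the plant into $\Theta_0$.} Choose $\theta_\circ=[A_\circ\ B_\circ]\in\Theta_0$ with $\norm{\theta_\circ-\theta_\star}\le\eps^9$. Let $x_t^\circ$ be the state of $\theta_\circ$ under the same initial state, inputs and disturbances. Then $\norm{x_t-x_t^\circ}\le\kappa R\eps^9\le\eps^8$, so each measurement is within $2\eps^8$ of $x_t^\circ$.

The uniform laws on two cubes of side $\eps^5$ whose centers differ by $a$ are within total variation $\norm a_1/\eps^5$. We can therefore couple the real run, round by round, with an ideal run in which the controller sees $x_t^\circ+\nu_t$. The observations and inputs of the two runs agree except with probability $2T\sqrt d\,\eps^3\le\eps^2$. When they agree, the real cost differs by at most $1$ from the cost evaluated at the observed states.

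It remains to analyze the ideal run. From now on $x_t$ denotes $x_t^\circ+\nu_t$. It satisfies exactly
\[
x_{t+1}=\theta_\circ z_t+\tilde w_t,\qquad\tilde w_t=w_t+\nu_{t+1}-A_\circ\nu_t,\qquad\norm{\tilde w_t-w_t}\le\kappa\sqrt d\,\eps^5 .
\]
The sequence $\tilde w_t$ does not depend on the inputs, and $\norm{z_t}\le R$ for every input sequence. We apply Theorem \ref{thm:trial} with $\theta_\circ$ as the true plant and $\tilde w_t$ as the true disturbances.

{\it Step 2: events that do not depend on the inputs.} Put $v_t=Q(w_t)$. Given the lattice, the $v_t$ are i.i.d.\ with a law $P_Q$ on the unit ball. We have $\norm{v_t-\tilde w_t}\le\eps$ and $W_1(P_Q,P)\le\eps$. Let $P_n$ be the empirical law of $v_{1:n}$. Consider three events.
\begin{enumerate}
\item[(E1)] $Q(\tilde w_t)=v_t$ for all $t\le T$.
\item[(E2)] The bound of Theorem \ref{thm:known} holds for the disturbances $v_t$ and the law $P_Q$, for all $\theta\in\Theta_0$ and all admissible $n,s,t$.
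\item[(E3)] $|\Phi_I(\theta,P_Q)-\Phi_I(\theta,P_n)|\le c|I|\sqrt{\iota/n}$ for all $\theta\in\Theta_0$, all intervals $I$ and all $n\le T$.
\end{enumerate}
Random rounding separates two vectors that differ by $a$ with probability at most $\norm a_1/\eps^2$. So (E1) fails with probability at most $T\kappa d\eps^3\le\eps^2$. Event (E2) fails with probability at most $3|\Theta_0|T^3e^{-\iota}$.

For (E3), use Lemma \ref{lem:value}(b) with the value functions of $P_Q$. Given the lattice, these do not depend on the samples. For fixed $\theta,I,k,n$ and $a$, Hoeffding's inequality gives
\[
\Bigl|\int V_k(a+w)(P_Q-P_n)(dw)\Bigr|\le\kappa\sqrt{2\iota/n}
\]
except with probability $2e^{-\iota}$. Let $a$ range over a $1/T$-net of the ball of radius $R$, with at most $(3RT)^d\le\eps^{-2d}$ points. Passing to all $a$ adds $2\kappa/T$. So (E3) fails with probability at most $2|\Theta_0|T^4\eps^{-2d}e^{-\iota}$.

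{\it Step 3: the confidence sets.} Fix $\theta\in\Theta_0$ and let $\Delta=\theta_\circ-\theta$. The disturbance $w_r$ is centered and independent of the history up to the choice of $u_r$. By Hoeffding's lemma,
\[
\exp\Bigl(-\frac12\sum_{r\le n}\langle\Delta z_r,w_r\rangle-\frac18\sum_{r\le n}\norm{\Delta z_r}^2\Bigr)
\]
is a supermartingale. Except with probability $|\Theta_0|e^{-\iota}$, it stays below $e^\iota$ for all $n$ and all $\theta$. In that case
\[
\sum_{r\le n}\bigl(\norm{w_r(\theta)}^2-\norm{w_r(\theta_\circ)}^2\bigr)=\sum_{r\le n}\bigl(\norm{\Delta z_r}^2+2\langle\Delta z_r,\tilde w_r\rangle\bigr)\ge\frac12\sum_{r\le n}\norm{\Delta z_r}^2-4\iota-1,
\]
where the last term accounts for $\tilde w_r-w_r$. For $\theta=\hat\theta$ the left side is at most zero. Since $\norm\Delta_F^2\le8\kappa^2d$,
\[
\norm{(\theta_\circ-\hat\theta)\Sigma^{1/2}}_F^2\le8\iota+2+8\kappa^2d\le25\kappa^2\iota .
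\]
Thus $\theta_\circ\in\Theta$ in every trial. Call this event (E4). Since $|\Theta_0|e^{-\iota}\le\eps^{9d^2}$ and $d\ge2$, the events (E2)--(E4) fail with total probability at most $\eps^2$.

{\it Step 4: the conditions of Theorem \ref{thm:trial}.} Assume (E1)--(E3), and consider a trial that starts with $\theta_\circ\in\Theta$. Condition (T1) follows from the definition of $\Theta$. Condition (T2) follows from Lemma \ref{lem:value}(a), because $\hat P$ is fixed before the trial. Next,
\[
W_1(\hat P,P_n)\le\frac1n\sum_{r\le n}\norm{(\theta_\circ-\hat\theta)z_r}+\eps\le5\kappa\sqrt{\iota/n}+\eps .
\]
Intervals $I\subseteq[t_0,t_1]$ have $|I|\le n$. Lemma \ref{lem:value}(b) and (E3) therefore give
\begin{equation}
|\Psi_I(\theta)-\Phi_I(\theta,P_Q)|\le c\sqrt{\iota T}\qquad\text{for all }\theta\in\Theta.
\label{eq:est}
\end{equation}
By (E1), a base controller fed with $\tilde w_t$ acts on the sequence $v_t$. Driving its plant by $\tilde w_t$ in place of $v_t$ changes its cost by at most $\kappa T\eps\le1$. So (E2) and Eq.~\eqref{eq:est} give (T3) when $c_1$ is large enough. We also take $c_1\ge c_0$.

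{\it Step 5: the number of trials.} If a trial ends without being quiet, then
\[
\det\Bigl(\Sigma+\sum_rz_rz_r^\top\Bigr)\ge\det\Sigma\,\Bigl(1+\sum_rz_r^\top\Sigma^{-1}z_r\Bigr)>2\det\Sigma ,
\]
where $r$ ranges over the trial. This happens at most $d\log_2(1+TR^2)$ times. A trial that reaches a deadline $t_1<T$ multiplies $n$ by at least $1+1/(26h)$. Hence the number of successes is at most
\[
n_{\rm s}=d\log_2(1+TR^2)+52h\log T+1 .
\]

Condition on the initial state, the disturbances, the $\nu_t$, the lattice and the random numbers of the base controllers. These determine (E1)--(E3), which we assume to hold. They are independent of the draws made in the trials. Mark a trial if it succeeds or if it starts with $\theta_\circ\notin\Theta$, and append marked dummy trials after time $T$. By Theorem \ref{thm:trial}(ii), each trial is marked with conditional probability at least $1/(256\iota)$ given the earlier ones. Let
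\[
n_{\rm t}=\bigl\lceil512\iota\,(n_{\rm s}+8\log(1/\eps))\bigr\rceil .
\]
By the Chernoff bound, more than $n_{\rm s}$ of the first $n_{\rm t}$ trials are marked, except with probability $\eps^2$. On (E4) every marked real trial is a success. So some of these trials are dummies, and there are fewer than $n_{\rm t}$ real trials.

{\it Step 6: summing.} The exceptional events have total probability at most $4\eps^2\le T^{-2}$. Outside them, Theorem \ref{thm:trial}(i) and Eq.~\eqref{eq:est} bound the cost of a trial on $I$ by $\Phi_I(\theta_\circ,P_Q)+c\iota\gamma$. The cost of the initial rounds exceeds their value by at most $26Rh\iota$. By superadditivity and Step 1,
\[
J_T(\mathcal{C})\le\Phi_{[1,T]}(\theta_\circ,P_Q)+c\,n_{\rm t}\iota\gamma+26Rh\iota+1 .
\]
Lemma \ref{lem:value}(b) and (c), and the Lipschitz property of $V_T$, give
\[
\Phi_{[1,T]}(\theta_\circ,P_Q)\le\Phi_{[1,T]}(\theta_\star,P)+1\le J_T^\star+\kappa+1 .
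\]
Finally, $n_{\rm t}\iota\gamma\le c\,\iota^{5/2}h(d+h)\log(1/\eps)\sqrt T\le c\,d^6\sqrt T\log^6(dT)$. $\blacksquare$

\section*{Appendix E: Proof of Corollary \ref{cor:output}}

Take all signals to be zero for $t\le0$. Eq.~\eqref{eq:innov} gives $x_{t+1}=(A-LC)x_t+Bu_t+Ly_t$. Hence $y=Fy+Hu+e$, where the causal filters $F$ and $H$ have the coefficients
\[
F_i=C(A-LC)^{i-1}L,\qquad H_i=C(A-LC)^{i-1}B,\qquad i\ge1 .
\]
Define the norm of a filter as the sum of the norms of its coefficients, and let $b=1+\kappa^3/(1-\rho)$. The filter $(I-F)^{-1}$ has the coefficients $I,CL,CAL,\dots$. So $F$, $H$ and $(I-F)^{-1}$ have norm at most $b$. Also $\norm{y_t}\le2b$ by Eq.~\eqref{eq:innov}.

Let $F'$ and $H'$ keep the lags up to $p$. The discarded parts have norm at most $b\rho^p$. If $b^2\rho^p\le1/2$, a Neumann series shows that $(I-F')^{-1}$ has norm at most $2b$. Define $y'=F'y'+H'u+e$. Then $(I-F')(y-y')=(F-F')y+(H-H')u$, so that, for every input sequence,
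\begin{equation}
\norm{y_t-y_t'}\le6b^3\rho^p .
\label{eq:trunc}
\end{equation}

The stack $X_t=(y'_t,\dots,y'_{t-p+1},u_{t-1},\dots,u_{t-p+1})$ obeys
\[
X_{t+1}=\mathbf{A}X_t+\mathbf{B}u_t+(e_{t+1},0,\dots,0),\qquad X_1=(e_1,0,\dots,0),
\]
with $\norm{\mathbf B}\le b+1$. This has the form of Eq.~\eqref{eq:sys}, with $d=p(d_y+d_u)$ and a singular noise law.

To bound the powers of $\mathbf{A}$, consider the free response from an initial stack of norm one. The initial entries leave the stack within $p$ steps. They act on the later outputs as $p$ forcing terms, each of norm at most $2b$, passed through $(I-F')^{-1}$. The norms of the later outputs are therefore bounded by a sequence that does not depend on the initial stack and has sum at most $4b^2p$. Each output stays in the stack for $p$ steps. Hence $\sum_i\norm{\mathbf{A}^i}\le p+4b^2p^2$, and the stacked plant is $5b^2p^2$-stable.

Let $\eps$ be the parameter of the stacked plant. Choose $p=\mathcal{O}\bigl(\log(b(d_y+d_u)T)/(1-\rho)\bigr)$ so that $6b^3\sqrt p\,\rho^p\le\eps^8$. By Eq.~\eqref{eq:trunc}, the stack of actual outputs and inputs measures $X_t$ with error at most $\eps^8$. Theorem \ref{thm:main} therefore applies to the stacked plant, with the costs $l_t(y'_t,u_t)$.

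In both systems the innovations $e_t$ can be recovered causally from the outputs and inputs. So in both, the benchmark is an infimum over the same set of inputs, namely the causal functions of $e$. By Eq.~\eqref{eq:trunc}, the two benchmarks differ by at most $1$, and so do the two realized costs. $\blacksquare$

\end{document}
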